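# Empirical partially Bayes p-values and compound χ² decisions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When thousands of Gaussian means are tested with few replicates each, one often estimates a prior for the unknown variances and reports p-values conditional on the sample variances. Ignatiadis and Sen proved that, with the nonparametric maximum likelihood prior, these p-values approach their oracle versions at the rate $(\log n)^{5/2}/\sqrt n$. From this they deduced false discovery rate control. We give a short, self-contained proof, for both random and fixed variances. It rests on writing the oracle p-value as an average of shifted values of the marginal density of the sample variance, divided by the unshifted value. The proof removes a truncation from the theorem and sharpens its rate to $\log n/\sqrt n$. It also shows that the slower $n^{-1/4}$ rate in the false discovery rate bound for fixed variances is unnecessary.

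## 1 Introduction

We revisit the problem of testing $\mu_i=0$, for $i=1,\dots,n$, from independent pairs

$$(Z_i,S_i^2)\sim \mathcal N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu .\tag{1}$$

The degrees of freedom $\nu\ge2$ are fixed, and the means $\mu_i$ are arbitrary unknown numbers. In the *hierarchical setting*, (1) holds conditionally on variances drawn as

$$\sigma_i^2\overset{\text{iid}}{\sim}G.\tag{2}$$

In the *compound setting*, the variances are fixed and $G$ denotes their empirical distribution.

Let $\bar\Phi=1-\Phi$ be the standard normal tail. Every prior $H$ for the variance defines a partially Bayes p-value (Cox, 1975),

$$P_H(z,x):=\mathbb E_H\big[\,2\bar\Phi(|z|/\sigma)\mid S^2=x\,\big].$$

An oracle would report $P_i^*:=P_G(Z_i,S_i^2)$. Ignatiadis and Sen (2025), henceforth IS, report $P_i:=P_{\widehat G}(Z_i,S_i^2)$, where $\widehat G$ is the nonparametric maximum likelihood estimator (NPMLE) computed from the sample variances. This extends the limma method of Smyth (2004).

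The central result of IS is their Theorem 13. For variances in a known compact subset of $(0,\infty)$ and any $\zeta\in(1/2,1)$, it gives

$$\max_{1\le i\le n}\mathbb E\big|P_i\wedge\zeta-P_i^*\wedge\zeta\big|\le C\,\frac{(\log n)^{5/2}}{\sqrt n}.\tag{3}$$

It builds on a Hellinger rate for the NPMLE (their Theorem 9), and it leads to false discovery rate (FDR) control (their Theorem 17). We prove all three theorems and their compound versions without using any result of IS.

**Comparison with the original proof.** The proof of (3) in IS has three stages. We replace each by an elementary observation.

1. *Density estimation.* IS build a sup-norm cover by moment matching and Carathéodory's theorem, and treat large observations separately. We write every marginal density as a mixture of one fixed sequence of gamma densities and round the weights upward.
2. *From densities to p-values.* The formula of IS for $P_G$ involves the marginal density with $\nu+1$ degrees of freedom, which is not the density of the data. They control it with the Mellin transform and asymptotics of the complex gamma function. Our formula involves only $\nu$ degrees of freedom, so this step disappears.
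3. *Evaluation at the sample.* The estimate $\widehat G$ depends on the points $S_i^2$ at which it is used. IS handle this with a second covering argument. We note that $P_H(z,\cdot)$ is Lipschitz uniformly in $H$, and integrate by parts.

The complete proof of (3) consists of Supplements B, C and D.1.

**Comparison with the original statements.** Under the same assumptions, we obtain (3) without the truncation at $\zeta$ and with $\log n$ in place of $(\log n)^{5/2}$. In the compound setting, the FDR bound of IS has a factor $(\log n)^{5/4}/n^{1/4}$, and they leave open whether this slowdown is real. We obtain $\log n/\sqrt n$ in both settings, with one proof.

### 1.1 Related work

The analysis in IS follows the Gaussian theory of Ghosal and van der Vaart (2001), C.-H. Zhang (2009), and Jiang and Zhang (2009). Closest to it is the extension to variance trends by Nandy, Ling and Ignatiadis (2026). Their Theorem 8 retains the truncation and the factor $(\log n)^{5/2}$, and their bivariate analysis again uses an additional degree of freedom. Ling, Hong and Ignatiadis (2025) prove consistency in the two-sample problem. Ignatiadis and Roquain (2026) obtain finite-sample FDR control for different, randomization-based procedures.

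For the density estimation stage, Y. Zhang (2026) recovers Theorem 9 of IS from a general result on exponential families, using entropy bounds and complex analysis. Han, Shetty and Shkrob (2026) sharpen entropy bounds for normal scale mixtures. Chen and Wu (2026) relate empirical Bayes regret to Hellinger distance in the Gaussian location model.

Our ingredients are classical, and the contribution lies in combining them. The polar form of the Gaussian tail is due to Craig (1991). That posterior exponential moments are ratios of shifted marginal densities underlies Tweedie's formula (Efron, 2011). The gamma expansion is that of Robbins and Pitman (1949). Bounding square roots of likelihood ratios over a finite family is standard (Barron and Cover, 1991; Wong and Shen, 1995). So is our bound on the Wasserstein distance of an empirical distribution (Bobkov and Ledoux, 2019). Steps that we share with IS are marked where they occur.

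## 2 Oracle partially Bayes p-values

Put $a=\nu/2$ and $\lambda=a/\sigma^2$. Under a prior $H$ on $(0,\infty)$, the sample variance has density

$$f_H(x):=\int p(x\mid\sigma^2)\,dH(\sigma^2),\qquad p(x\mid\sigma^2):=\frac{\lambda^a x^{a-1}e^{-\lambda x}}{\Gamma(a)},\qquad x>0.\tag{4}$$

Write $N_H(z,x):=P_H(z,x)f_H(x)$. The next two propositions are proved in Supplement B.

**Proposition 1 (An Eddington/Tweedie-type formula).** *Let $\Theta$ be uniform on $(0,\pi/2)$, and let $W:=1/(\nu\sin^2\Theta)$, so that $W\ge1/\nu$. For every prior $H$,*

$$N_H(z,x)=\mathbb E_W\left[\Big(\frac{x}{x+z^2W}\Big)^{a-1}f_H(x+z^2W)\right].\tag{5}$$

Since $a\ge1$, the factor multiplying $f_H$ lies in $[0,1]$. Take two priors and put $\delta=f_H-f_G$. The identity $(P_H-P_G)f_G=N_H-N_G-P_H\delta$ then gives

$$|P_H(z,x)-P_G(z,x)|\,f_G(x)\le\mathbb E_W|\delta(x+z^2W)|+P_H(z,x)\,|\delta(x)|.\tag{6}$$

**Proposition 2.** *For every prior $H$ and every $z$, we have $\partial_xP_H(z,x)\ge0$. If $H$ is supported on $[L,\infty)$ with $L>0$, then also $\partial_xP_H(z,x)\le (a/L)\,P_H(z,x)$.*

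The first assertion is part of Proposition 4 of IS. The second comes from the same covariance identity.

## 3 Empirical partially Bayes p-values and multiple testing

This section treats the hierarchical setting. Throughout the paper $n\ge2$, and $C$ is a constant that may change from line to line. Unless indicated otherwise, it depends only on $\nu$ and on the bounds $L,U$ below.

### 3.1 The nonparametric maximum likelihood estimator

**Assumption 3.** Let $0<L\le U<\infty$, and let $\mathcal G$ be the set of distributions on $[L,U]$. All $\sigma_i^2$ lie in $[L,U]$, and

$$\widehat G\in\operatorname*{argmax}_{H\in\mathcal G}\ \sum_{i=1}^n\log f_H(S_i^2).$$

This is Assumption 8 of IS, with $L,U$ standing for their outer bounds. As in IS, $\widehat G$ is understood to be a measurable function of the unordered sample variances.

For nonnegative integrable functions $f,g$, let $\mathfrak H^2(f,g):=\frac12\int(\sqrt f-\sqrt g)^2$. Supplement C proves the following.

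**Theorem 4 (Hellinger rate).** *Under Assumption 3,*

$$\mathbb E\exp\Big\{\frac n2\,\mathfrak H^2(f_{\widehat G},f_G)\Big\}\le\exp\{C(\log n)^2\}.$$

By Markov's inequality, $\mathbb P[\mathfrak H(f_{\widehat G},f_G)\ge C\log n/\sqrt n]\le e^{-(\log n)^2}$. This is Theorem 9 of IS, whose case $n=1$ is trivial. By Jensen's inequality,

$$\mathbb E\,\mathfrak H(f_{\widehat G},f_G)\le C\log n/\sqrt n.\tag{7}$$

### 3.2 Approximation of the oracle p-values

We now state the main theorem.

**Theorem 5.** *Under Assumption 3, for all $\mu_1,\dots,\mu_n$,*

$$\max_{1\le i\le n}\mathbb E\big|P_{\widehat G}(Z_i,S_i^2)-P_G(Z_i,S_i^2)\big|\le C\,\frac{\log n}{\sqrt n}.$$

This implies (3), because $|u\wedge\zeta-v\wedge\zeta|\le|u-v|$.

The proof is in Supplement D.1. Since $Z_i$ has a bounded density, it suffices to control the error integrated over $z$. Integrating (6) bounds the population mean of that error by a Hellinger distance. Proposition 2 then lets us replace the population mean by the sample mean.

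Let $\mathcal H_0:=\{i:\mu_i=0\}$ and $n_0:=\#\mathcal H_0$. The proof of (3) in IS also yields conditional uniformity of the null p-values (their Proposition 15). Supplement D.2 recovers this by-product with a smaller logarithmic factor. No other result here depends on it.

**Proposition 6.** *Under Assumption 3, for $\zeta\in(0,1)$ and $i\in\mathcal H_0$,*

$$\mathbb E\sup_{t\in[0,\zeta]}\big|\mathbb P[P_i\le t\mid S_1^2,\dots,S_n^2]-t\big|\le C(\nu,L,U,\zeta)\,\frac{(\log n)^{3/2}}{\sqrt n}.$$

### 3.3 False discovery rate control with Benjamini–Hochberg

Propositions 1 and 2 also bound the cost of testing with a wrong prior. Let $\mathrm{TV}(f,g):=\frac12\int|f-g|$. For densities, this is at most $\sqrt2\,\mathfrak H(f,g)$.

**Proposition 7.** *Let $G,H$ be any distributions on $(0,\infty)$. If $(Z,S^2)$ follows (1) and (2) with $\mu=0$, then*

$$\sup_{t\in[0,1]}\big|\mathbb P_G[P_H(Z,S^2)\le t]-t\big|\le\mathrm{TV}(f_H,f_G).$$

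The procedure of Benjamini and Hochberg (1995) at level $\alpha\in(0,1)$ rejects the $R_n$ hypotheses with $P_i\le\alpha R_n/n$. Here $R_n$ is the largest $k\in\{0,\dots,n\}$ such that at least $k$ p-values are at most $\alpha k/n$. Define

$$V_n(t):=\sum_{i\in\mathcal H_0}\mathbf 1(P_i\le t),\qquad \mathrm{FDP}_n:=\frac{V_n(\alpha R_n/n)}{R_n\vee1},\qquad\mathrm{FDR}_n:=\mathbb E\,\mathrm{FDP}_n.$$

**Theorem 8.** *Let $\pi_0=n_0/n$. Under Assumption 3,*

$$\mathbb E\sup_{t\in[0,1]}\Big\{\frac{V_n(t)}n-\pi_0t\Big\}\le C\,\frac{\log n}{\sqrt n}.\tag{8}$$

*If moreover $\mathbb P[R_n<n\kappa_n]\le\eta_n$ for some $\kappa_n,\eta_n>0$, then*

$$\mathrm{FDR}_n-\pi_0\alpha\ \le\ \mathbb E(\mathrm{FDP}_n-\pi_0\alpha)_+\ \le\ C\,\frac{\log n}{\sqrt n\,\kappa_n}+\eta_n.\tag{9}$$

By Jensen's inequality, the middle term of (9) is at least

$$\mathbb E\big(\mathbb E[\mathrm{FDP}_n\mid S_1^2,\dots,S_n^2]-\pi_0\alpha\big)_+.$$

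Hence (9) contains Theorem 17 of IS, including its conditional guarantee. (IS suppress the fixed $\nu$ in the notation for that theorem's constant, which they take from their proof of (3).) Proposition 7 and Theorem 8 are proved in Supplement E.

## 4 Results in the compound setting

Now let $\sigma_1^2,\dots,\sigma_n^2$ be fixed, with empirical distribution $G$. The starred theorems are proved together with their unstarred versions.

**Theorem 4\*.** *Under Assumption 3, the bound of Theorem 4 holds in the compound setting.*

**Theorem 5\*.** *Under Assumption 3, for all $\mu_1,\dots,\mu_n$,*

$$\frac1n\sum_{i=1}^n\mathbb E\big|P_{\widehat G}(Z_i,S_i^2)-P_G(Z_i,S_i^2)\big|\le C\,\frac{\log n}{\sqrt n}.$$

**Theorem 8\*.** *Theorem 8 holds in the compound setting with $\pi_0=1$. In particular, if $\mathbb P[R_n<n\kappa_n]\le\eta_n$, then*

$$\mathrm{FDR}_n\le\alpha+C\,\frac{\log n}{\sqrt n\,\kappa_n}+\eta_n.$$

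These imply Theorems 9\*, 13\* and 17\* and Proposition 15\* of IS. For asymptotic FDR control, it now suffices that the number of rejections grow faster than $\sqrt n\log n$. The earlier bound required growth faster than $n^{3/4}(\log n)^{5/4}$.

## 5 Discussion

Maximum likelihood enters the proofs of Theorems 5 and 8 only through (7). The same proofs apply to any estimator in $\mathcal G$ computed from the unordered sample variances, with $\log n/\sqrt n$ replaced by $\mathbb E\,\mathfrak H(f_{\widehat G},f_G)+n^{-1/2}$.

Proposition 7 needs no support condition, so it also covers a fixed limma prior. It quantifies the advice of IS to judge a prior by how well it fits the histogram of sample variances.

We do not claim that the remaining logarithm is necessary. Like IS, we assume bounded variances, and our FDR bounds are uninformative when there are fewer than about $\sqrt n$ rejections.

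---

# Supplement

## A Conventions for the proofs

An argument applies to both settings unless we name one. In both, $G\in\mathcal G$, the $S_i^2$ are independent, and the average of their densities is $f_G$.

We write $b:=a/L$ for the largest value of $\lambda$ allowed by Assumption 3, and $\delta:=f_H-f_G$. The $\sigma$-field generated by all the $\sigma_j^2$ and $S_j^2$ is denoted by $\mathcal F$. Given $\mathcal F$, the estimate $\widehat G$ is fixed and the $Z_i$ are independent $\mathcal N(\mu_i,\sigma_i^2)$ variables.

## B Proofs for Section 2

### B.1 Proof of Proposition 1

In polar coordinates, the absolute value of a standard normal variable has the law of $\rho\sin\Theta$, where $\rho$ is independent of $\Theta$ and $\mathbb P[\rho\ge r]=e^{-r^2/2}$. Conditioning on $\Theta$ gives Craig's formula,

$$2\bar\Phi(|z|/\sigma)=\mathbb E\exp\Big(-\frac{z^2}{2\sigma^2\sin^2\Theta}\Big)=\mathbb E_W\,e^{-\lambda z^2W}.$$

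By (4), for every $s\ge0$,

$$e^{-\lambda s}\,p(x\mid\sigma^2)=\Big(\frac x{x+s}\Big)^{a-1}p(x+s\mid\sigma^2).$$

Insert both identities, with $s=z^2W$, into $N_H(z,x)=\int2\bar\Phi(|z|/\sigma)\,p(x\mid\sigma^2)\,dH(\sigma^2)$. Tonelli's theorem gives (5). ∎

### B.2 Proof of Proposition 2

The posterior given $S^2=x$ is proportional to $\lambda^ae^{-\lambda x}\,dH$. We may differentiate under the integral, since $\lambda^{a+1}e^{-\lambda x}$ is bounded in $\lambda$, locally uniformly in $x>0$. With $\psi:=2\bar\Phi(|z|/\sigma)$, this gives

$$\partial_xP_H(z,x)=\mathbb E_H[\psi\mid x]\,\mathbb E_H[\lambda\mid x]-\mathbb E_H[\psi\lambda\mid x]=-\operatorname{Cov}_H(\psi,\lambda\mid x).$$

The covariance is nonpositive because $\psi$ is a nonincreasing function of $\lambda$. If $\lambda\le a/L$, dropping the subtracted term gives the upper bound. ∎

## C Proof of Theorems 4 and 4\*

**Step 1 (finitely many majorants).** Let $g_k$ be the gamma density with shape $a+k$ and rate $b$. In (4), write $e^{-\lambda x}=e^{-bx}e^{(b-\lambda)x}$ and expand the second factor as a power series. For $H\in\mathcal G$ we obtain

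$$f_H=\sum_{k\ge0}w_k(H)\,g_k,\qquad w_k(H):=\frac{\Gamma(a+k)}{\Gamma(a)\,k!}\int\Big(\frac L{\sigma^2}\Big)^a\Big(1-\frac L{\sigma^2}\Big)^k dH(\sigma^2).$$

The weights are nonnegative, and integrating over $x$ shows that they sum to one. They satisfy

$$w_k(H)\le v_k:=\frac{\Gamma(a+k)}{\Gamma(a)\,k!}\Big(1-\frac LU\Big)^k.$$

The first factor of $v_k$ grows at most polynomially, so $v_k$ decays geometrically. We can therefore choose a positive integer $d\le C\log n$ with $\sum_{k\ge d}v_k\le1/n$. Define

$$u_H:=\sum_{k<d}\frac{\lceil n\,w_k(H)\rceil}{n}\,g_k+\sum_{k\ge d}v_k\,g_k.$$

Then $u_H\ge f_H$ and $\int u_H\le1+(d+1)/n$. It follows that

$$\mathfrak H^2(u_H,f_H)\le\frac12\int(u_H-f_H)\le\frac{d+1}{2n}.\tag{S1}$$

The set $\mathcal U:=\{u_H:H\in\mathcal G\}$ has at most $(n+1)^d$ elements.

**Step 2 (likelihood ratios).** For $u\in\mathcal U$, let $\Lambda(u):=\prod_i\sqrt{u(S_i^2)/f_G(S_i^2)}$. Use independence, the bound $y\le e^{y-1}$ for the mean of each factor, and the fact that $f_G$ is the average density:

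$$\mathbb E\Lambda(u)\le\exp\Big\{n\Big(\int\sqrt{uf_G}-1\Big)\Big\}\le\exp\Big\{\frac{d+1}2-n\,\mathfrak H^2(u,f_G)\Big\}.$$

The second inequality uses $\int\sqrt{uf_G}=\frac12(1+\int u)-\mathfrak H^2(u,f_G)$.

Since $u_{\widehat G}\ge f_{\widehat G}$ and $\widehat G$ has likelihood at least that of $G$, we have $\Lambda(u_{\widehat G})\ge1$. Hence

$$\mathbb E\,e^{n\mathfrak H^2(u_{\widehat G},f_G)}\le\sum_{u\in\mathcal U}e^{n\mathfrak H^2(u,f_G)}\,\mathbb E\Lambda(u)\le(n+1)^de^{(d+1)/2}.$$

By the triangle inequality and (S1),

$$\frac n2\,\mathfrak H^2(f_{\widehat G},f_G)\le n\,\mathfrak H^2(u_{\widehat G},f_G)+\frac{d+1}2.$$

The expectation in the theorem is thus at most $(n+1)^de^{d+1}\le\exp\{C(\log n)^2\}$. ∎

## D Proofs for Section 3.2

### D.1 Proof of Theorems 5 and 5\*

For $H\in\mathcal G$, define

$$D_H(x):=\int_0^\infty|P_H(z,x)-P_G(z,x)|\,dz.$$

We will use the bound

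$$\int_0^\infty P_H(z,x)\,dz=\sqrt{2/\pi}\;\mathbb E_H[\sigma\mid S^2=x]\le\sqrt U.\tag{S2}$$

**Step 1 (integrating out $Z_i$).** Given $\mathcal F$, the density of $|Z_i|$ is at most $2/\sqrt{2\pi L}\le L^{-1/2}$, whatever the value of $\mu_i$. Therefore

$$\mathbb E|P_i-P_i^*|\le L^{-1/2}\,\mathbb E D_{\widehat G}(S_i^2).$$

In the hierarchical setting, the right side does not depend on $i$, by exchangeability. So for both theorems it suffices to bound the expectation of $\frac1n\sum_iD_{\widehat G}(S_i^2)$.

**Step 2 (the population mean).** Integrate (6) over $x,z>0$. Using $W\ge1/\nu$ and (S2),

$$\int D_Hf_G\le\int_0^\infty\!\!\int_{z^2/\nu}^\infty|\delta(y)|\,dy\,dz+\sqrt U\int|\delta|=\int_0^\infty\big(\sqrt{\nu y}+\sqrt U\big)\,|\delta(y)|\,dy.$$

Factor $\delta=(\sqrt{f_H}+\sqrt{f_G})(\sqrt{f_H}-\sqrt{f_G})$ and apply Cauchy–Schwarz. Both densities have mean at most $U$, so

$$\int D_Hf_G\le2\sqrt{2U}\,(1+\sqrt\nu)\,\mathfrak H(f_H,f_G).\tag{S3}$$

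**Step 3 (the sample mean).** Let $F_n$ be the empirical distribution function of the $S_i^2$, and let $F$ be the distribution function of $f_G$. For every bounded $K$-Lipschitz function $\phi$ on $(0,\infty)$, integration by parts gives

$$\Big|\frac1n\sum_i\phi(S_i^2)-\int\phi f_G\Big|=\Big|\int_0^\infty\phi'\,(F-F_n)\Big|\le K\omega_n,\qquad\omega_n:=\int_0^\infty|F_n-F|.\tag{S4}$$

This holds for each realization of the sample, so $\phi$ may depend on the data.

The variable $F_n(x)$ has mean $F(x)$ and variance at most $(1-F(x))/n$. Also $1-F(x)\le\mathbb P[U\chi^2_\nu/\nu>x]$, which decays exponentially. Thus

$$\mathbb E\omega_n\le n^{-1/2}\int_0^\infty\sqrt{1-F}\le C/\sqrt n.$$

By Proposition 2 and (S2), every $D_H$ is Lipschitz with constant $2b\sqrt U$. Taking $\phi=D_{\widehat G}$ in (S4) and using (S3),

$$\frac1n\sum_iD_{\widehat G}(S_i^2)\le2\sqrt{2U}\,(1+\sqrt\nu)\,\mathfrak H(f_{\widehat G},f_G)+2b\sqrt U\,\omega_n.$$

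Take expectations and apply (7). ∎

### D.2 Proof of Proposition 6

The first reduction follows IS. Let $z_0:=\sqrt L\,\Phi^{-1}(1-\zeta/2)>0$ and

$$\Delta_H(x):=\sup_{z\ge z_0}|P_H(z,x)-P_G(z,x)|.$$

For $t\in(0,\zeta]$, let $\hat z>0$ solve $P_{\widehat G}(\hat z,S_i^2)=t$. Then $\hat z\ge z_0$, because $P_{\widehat G}(z_0,S_i^2)\ge2\bar\Phi(z_0/\sqrt L)=\zeta$. The conditional probability in the proposition equals $P_G(\hat z,S_i^2)$, so it is within $\Delta_{\widehat G}(S_i^2)$ of $t$. The case $t=0$ is trivial.

By Proposition 2, $\Delta_H$ is $b$-Lipschitz. In view of exchangeability, (S4) and (7), it suffices to show that for all $H\in\mathcal G$,

$$\int\Delta_Hf_G\le C(\nu,L,U,\zeta)\,\big\{n^{-1/2}+\sqrt{\log n}\;\mathfrak H(f_H,f_G)\big\}.\tag{S5}$$

The variable $\nu W-1=\cot^2\Theta$ has density $1/\{\pi\sqrt r\,(1+r)\}$ on $r>0$. Split the integral over $r$ at $1/n$, and apply Cauchy–Schwarz to the upper part. Since $\int_{1/n}^\infty dr/\{r(1+r)^2\}\le\log(n+1)$, we get for $z\ge z_0$

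$$\mathbb E_W|\delta(x+z^2W)|\le\frac{1}{\sqrt n}\sup_{y\ge x}|\delta(y)|+\Big\{\frac{\nu\log(n+1)}{z_0^2}\int_x^\infty\delta^2\Big\}^{1/2}.$$

By (4), both $f_H(y)$ and $f_G(y)$ are at most $Ce^{-2cy}$, where $c=a/(4U)$. Hence $\sup_{y\ge x}|\delta(y)|\le Ce^{-2cx}$ and $\int_x^\infty\delta^2\le Ce^{-2cx}\,\mathfrak H^2(f_H,f_G)$. Insert these bounds into (6), take the supremum over $z\ge z_0$, and integrate over $x$. Together with $\int|\delta|\le2\sqrt2\,\mathfrak H(f_H,f_G)$, this gives (S5). ∎

## E Proofs for Section 3.3

### E.1 Proof of Proposition 7

The cases $t=0,1$ are trivial, so fix $t\in(0,1)$. On $[0,\infty)$, the function $P_H(\cdot,x)$ decreases strictly and continuously from $1$ toward $0$. Let $z(x)>0$ solve $P_H(z(x),x)=t$. By Proposition 2, $z(x)$ is nondecreasing in $x$.

We have $t=\int N_H(z(x),x)\,dx$ and $\mathbb P_G[P_H(Z,S^2)\le t]=\int N_G(z(x),x)\,dx$. So (5) gives

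$$t-\mathbb P_G[P_H(Z,S^2)\le t]\le\mathbb E_W\int_0^\infty\delta_+\big(x+z(x)^2W\big)\,dx.$$

For fixed $W$, the map $x\mapsto x+z(x)^2W$ is increasing and does not shrink distances. The preimage of an interval is therefore no longer than the interval. Hence the inner integral is at most $\int\delta_+=\mathrm{TV}(f_H,f_G)$. Using the negative part of $\delta$ gives the bound in the other direction. ∎

### E.2 Proof of Theorems 8 and 8\*

We use the following standard maximal inequality twice.

**Lemma S1.** *Let $(c_i,Y_i)$ be at most $n$ independent pairs of real random variables, with $|c_i|\le c$. Then*

$$\mathbb E\sup_{y\in[-\infty,\infty]}\Big|\sum_i\big\{c_i\mathbf 1(Y_i\le y)-\mathbb E[c_i\mathbf 1(Y_i\le y)]\big\}\Big|\le4c\sqrt n.$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_y|\sum_i\varepsilon_ic_i\mathbf 1(Y_i\le y)|$, where the $\varepsilon_i$ are independent random signs. Condition on the pairs and sort them by $Y_i$. The sums are then values of a martingale whose final variance is at most $nc^2$. Doob's $L^2$ inequality bounds their expected absolute maximum by $2c\sqrt n$. ∎

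*Proof of Theorems 8 and 8\*.* Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For nonrandom $H\in\mathcal G$, define

$$M_H(t):=\int_{\mathbb R}\sum_{i\in\mathcal H_0}\varphi_{\sigma_i}(z)\,\mathbf 1\big(P_H(z,S_i^2)\le t\big)\,dz,$$

$$m_H(t):=\mathbb EM_H(t)=\sum_{i\in\mathcal H_0}\mathbb P[P_H(Z_i,S_i^2)\le t].$$

We write $M_{\widehat G}$ and $m_{\widehat G}$ for these functions evaluated at $H=\widehat G$. The proof compares $V_n(t)$, $M_{\widehat G}(t)$, $m_{\widehat G}(t)$ and $n\pi_0t$ in turn.

**Step 1.** Given $\mathcal F$, the $P_i$ are independent and $V_n(t)$ has mean $M_{\widehat G}(t)$. Lemma S1, applied conditionally with $c_i=1$, gives

$$\mathbb E\sup_t|V_n(t)-M_{\widehat G}(t)|\le4\sqrt n.$$

**Step 2.** By Proposition 2, the set $\{x>0:P_H(z,x)\le t\}$ equals $\{x>0:x\le y\}$ for some $y\in[0,\infty]$. So, simultaneously for all $H$ and $t$,

$$|M_H(t)-m_H(t)|\le\int_{\mathbb R}\sup_y\Big|\sum_{i\in\mathcal H_0}\big\{\varphi_{\sigma_i}(z)\mathbf 1(S_i^2\le y)-\mathbb E[\varphi_{\sigma_i}(z)\mathbf 1(S_i^2\le y)]\big\}\Big|\,dz.$$

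We have $\varphi_{\sigma_i}(z)\le\sqrt{U/L}\,\varphi_{\sqrt U}(z)$. Applying Lemma S1 for each $z$ and integrating,

$$\mathbb E\sup_t|M_{\widehat G}(t)-m_{\widehat G}(t)|\le4\sqrt{nU/L}.$$

**Step 3.** Let $(Z,S^2)$ be as in Proposition 7. Then

$$m_H(t)\le n\pi_0\,\mathbb P_G[P_H(Z,S^2)\le t].$$

In the hierarchical setting this is an equality. In the compound setting, add to $m_H(t)$ the nonnegative terms $\mathbb P[P_H(Z_i-\mu_i,S_i^2)\le t]$ for $i\notin\mathcal H_0$. The total equals $n\,\mathbb P_G[P_H(Z,S^2)\le t]$, because $G$ is the empirical distribution of the variances. (This is the average significance argument in Theorem 21 of IS; see also Armstrong, 2022.) Proposition 7 now gives, for all $t$,

$$m_{\widehat G}(t)\le n\pi_0t+\sqrt2\,n\,\mathfrak H(f_{\widehat G},f_G).$$

Combining the three steps with (7) proves (8).

**Step 4.** We finish with the empirical process view of Benjamini–Hochberg (Storey, Taylor and Siegmund, 2004), which IS also use in the compound setting. Let $T_n$ be the supremum in (8). Taking $t=0$ shows that $T_n\ge0$. On the event $\{R_n\ge n\kappa_n\}$,

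$$\mathrm{FDP}_n=\frac{V_n(\alpha R_n/n)}{R_n}\le\frac{\pi_0\alpha R_n+nT_n}{R_n}\le\pi_0\alpha+\frac{T_n}{\kappa_n}.$$

Since $\mathrm{FDP}_n\le1$ always, it follows that

$$(\mathrm{FDP}_n-\pi_0\alpha)_+\le T_n/\kappa_n+\mathbf 1(R_n<n\kappa_n).$$

Taking expectations and using (8) proves (9). ∎
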